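\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\mathrm{d}}

\begin{document}

\title{\textbf{A short convergence proof for the adaptive relaxed CQ algorithm for the split feasibility problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dong's result that the adaptive relaxed CQ algorithm with dynamic stepsizes converges weakly, and converges linearly under bounded linear regularity. Both conclusions come from one descent inequality, whose descent term is a fixed convex function of the iterate. The linear rate is obtained by applying this inequality at the weak limit. Under the same hypotheses, this yields Q-linear convergence of the iterates in place of R-linear convergence.
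\end{abstract}

\section{Introduction}

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for a point of
\begin{equation}\label{SFP}
\Omega=\{x\in C : Ax\in Q\}.
\end{equation}
We always suppose that $\Omega\neq\emptyset$, and we write
\[
f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .
\]

Byrne's CQ algorithm \cite{Byrne} is the iteration $x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n))$. L\'opez et al.\ \cite{Lopez} freed it from any knowledge of $\|A\|$ by taking $\tau_n$ proportional to $f(x_n)/\|\nabla f(x_n)\|^2$. Wang et al.\ \cite{Wang} obtained a linear rate for this dynamic stepsize under bounded linear regularity. Recently, Dong \cite{Dong} added an adaptive relaxation parameter, which may exceed one, and proved weak convergence and, under the same regularity, an estimate $\|x_n-x^*\|\le cq^n$ \cite[Theorems 3.1 and 3.2]{Dong}.

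The only proof of these two theorems known to us is the original one. It imports a contraction inequality from \cite{Lopez} and deduces a descent inequality whose descent term is a quotient of residuals. This quotient is then analysed twice. For weak convergence, it is combined with an auxiliary sequence, the demiclosedness principle and Opial's lemma. For linear convergence, it is turned into a recursion for the distance to $\Omega$, followed by a Cauchy argument and an identification of the limit. General theories are available for closely related methods, namely extrapolated products of cutters \cite{BKRZ,CC} and CQ-type methods built from regular operators \cite{CRZ}. They work through regularity properties of the operators involved and the standard theorems on Fej\'er monotone sequences.

Our proof makes two simplifications. First, the quotient never appears: the descent is bounded below at once by the square of a fixed convex function that vanishes exactly on $\Omega$ (Lemma \ref{descent}). After that, the algorithm plays no further role. Second, the limit is constructed only once. A single identity shows both that the weak limit $x^*$ exists and that $\|x_n-x^*\|$ is at most twice the distance from $x_n$ to $\Omega$. Under bounded linear regularity, the descent inequality at $x^*$ then reads
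\[
\|x_{n+1}-x^*\|\le q\|x_n-x^*\|,
\]
which is a stronger form of linear convergence than that in \cite{Dong}. No demiclosedness principle, distance recursion or Cauchy argument is needed, and no result of the papers above is used. The individual estimates are of a classical kind, and Remark \ref{credit} gives their sources.

Section 2 collects the textbook facts that we use. Section 3 states the algorithm and contains the proofs. Section 4 closes with some remarks.

\section{Preliminaries}

For a nonempty closed convex subset $K$ of a real Hilbert space, $P_K$ is the metric projection onto $K$ and $\dist_K(x)=\|x-P_Kx\|$. Weak convergence is written $\rightharpoonup$. We use only the following facts (see, e.g., \cite{BC}).
\begin{itemize}
\item[(F1)] $P_K$ is nonexpansive, $\dist_K$ is convex and $1$-Lipschitz, and
\[
\langle x-P_Kx,\,P_Kx-z\rangle\ge0\qquad\text{for all $x$ and all } z\in K.
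\]
\item[(F2)] If $g$ is convex and continuous and $u_j\rightharpoonup u$, then $g(u)\le\liminf_j g(u_j)$.
\item[(F3)] A bounded sequence has a weak sequential cluster point. If it has only one, then it converges weakly to that point.
\end{itemize}

\begin{definition}[\cite{Wang}]\label{regularity}
The SFP \eqref{SFP} has the \emph{bounded linear regularity property} if, whenever $r>0$ and $\Omega$ contains a point of norm at most $r$, there is $\gamma_r>0$ with
\[
\gamma_r\,\dist_\Omega(x)\le \dist_Q(Ax)\qquad\text{for all } x\in C \text{ with } \|x\|\le r.
\]
\end{definition}

Fix $a>0$ with $a\ge\|A\|$, and measure infeasibility by
\[
\varphi(x)=\max\big\{\dist_C(x),\ a^{-1}\dist_Q(Ax)\big\}.
\]
This function vanishes exactly on $\Omega$, and by (F1) it is convex and $1$-Lipschitz.

\section{Main results}

\subsection{Algorithm}

\begin{algorithm}[{\cite[Algorithm 3.1]{Dong}}]\label{alg}
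Let $x_0\in\mathcal H_1$, $\rho\in(0,4)$ and $\sigma\in(0,1)$. Given $x_n$, put
\[
\tau_n=\rho\frac{f(x_n)}{\|\nabla f(x_n)\|^2},\qquad
N_n=\rho(4-\rho)\frac{f^2(x_n)}{\|\nabla f(x_n)\|^2},
\]
\[
r_n=x_n-P_C\big(x_n-\tau_n\nabla f(x_n)\big),\qquad
\lambda_n=\sigma\Big(1+\frac{N_n}{\|r_n\|^2}\Big),
\]
and set $x_{n+1}=x_n-\lambda_nr_n$.
\end{algorithm}

As in \cite[Remark 3.1(i)]{Dong}, we suppose that $\nabla f(x_n)\ne0$ and $r_n\ne0$ for all $n$, so that the sequence is infinite. Remark \ref{degenerate} treats the remaining case.

\subsection{Weak convergence}

\begin{lemma}\label{descent}
Let $\{x_n\}$ be given by Algorithm \ref{alg}, and put $\alpha=\frac14\sigma(1-\sigma)\rho(4-\rho)\in(0,\frac14]$. For all $z\in\Omega$ and $n\ge0$,
\begin{equation}\label{key}
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha\,\varphi^2(x_n).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=(I-P_Q)Ax_n$. Since $Az\in Q$, (F1) gives
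\begin{equation}\label{grad}
\langle\nabla f(x_n),x_n-z\rangle=\|e\|^2+\langle e,P_QAx_n-Az\rangle\ge2f(x_n).
\end{equation}
As $P_C$ is nonexpansive and fixes $z$, it follows that
\[
\begin{aligned}
\|x_n-r_n-z\|^2&\le\|x_n-\tau_n\nabla f(x_n)-z\|^2\\
&\le\|x_n-z\|^2-(4-\rho)\tau_nf(x_n)=\|x_n-z\|^2-N_n .
\end{aligned}
\]
Expanding the left-hand side, we obtain
\begin{equation}\label{sep}
2\langle r_n,x_n-z\rangle\ge E_n:=\|r_n\|^2+N_n.
\end{equation}
By definition, $\lambda_n\|r_n\|^2=\sigma E_n$ and $\lambda_n\ge\sigma$. Hence
\[
\|x_n-z\|^2-\|x_{n+1}-z\|^2
=\lambda_n\big(2\langle r_n,x_n-z\rangle-\sigma E_n\big)\ge\sigma(1-\sigma)E_n .
\]
Finally, $\|r_n\|\ge\dist_C(x_n)$ because $x_n-r_n\in C$, and
\[
N_n=\frac{\rho(4-\rho)}4\,\frac{\|e\|^4}{\|A^*e\|^2}\ge\frac{\rho(4-\rho)}4\,\frac{\dist_Q^2(Ax_n)}{a^2}.
\]
Since $\rho(4-\rho)\le4$, we get $E_n\ge\frac14\rho(4-\rho)\varphi^2(x_n)$, and \eqref{key} follows.
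\end{proof}

\begin{theorem}\label{weak}
The sequence $\{x_n\}$ of Algorithm \ref{alg} converges weakly to some $x^*\in\Omega$. Moreover,
\begin{equation}\label{twice}
\|x_n-x^*\|\le2\,\dist_\Omega(x_n)\qquad\text{for all } n\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{key}, for each $z\in\Omega$ the numbers $\|x_n-z\|^2$ decrease to a limit $\ell(z)$, and $\varphi(x_n)\to0$. In particular, $\{x_n\}$ is bounded. Let $x^*$ be any weak sequential cluster point, say $x_{n_j}\rightharpoonup x^*$. By (F2), $\varphi(x^*)=0$, so $x^*\in\Omega$. Letting $j\to\infty$ in
\[
\|x_{n_j}-z\|^2=\|x_{n_j}-x^*\|^2+2\langle x_{n_j}-x^*,x^*-z\rangle+\|x^*-z\|^2
\]
gives
\begin{equation}\label{pyth}
\ell(z)=\ell(x^*)+\|x^*-z\|^2\qquad\text{for all } z\in\Omega.
\end{equation}
Thus $x^*$ is the unique minimizer of $\ell$ on $\Omega$. So there is only one cluster point, and $x_n\rightharpoonup x^*$ by (F3).

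By \eqref{pyth} again, $\|x^*-z\|^2\le\ell(z)\le\|x_n-z\|^2$. The triangle inequality gives $\|x_n-x^*\|\le2\|x_n-z\|$ for every $z\in\Omega$, which is \eqref{twice}.
\end{proof}

\subsection{Linear convergence}

\begin{theorem}\label{linear}
Let the SFP \eqref{SFP} have the bounded linear regularity property, and let $\{x_n\}$ and $x^*\in\Omega$ be as in Theorem \ref{weak}. Then there is $q\in(0,1)$ such that
\[
\|x_{n+1}-x^*\|\le q\,\|x_n-x^*\|\qquad\text{for all } n\ge0.
\]
In particular, $\|x_n-x^*\|\le cq^n$ for all $n\ge0$, with $c=\|x_0-x^*\|$.
\end{theorem}

\begin{proof}
The points $p_n=P_Cx_n$ satisfy $\|p_n-x^*\|\le\|x_n-x^*\|\le\|x_0-x^*\|$. So Definition \ref{regularity} applies to all of them once we fix $r>\|x^*\|+\|x_0-x^*\|$. We have $\|x_n-p_n\|\le\varphi(x_n)$, and therefore $\varphi(p_n)\le2\varphi(x_n)$ because $\varphi$ is $1$-Lipschitz. With $\kappa=1+2a/\gamma_r$, this gives
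\begin{equation}\label{error}
\dist_\Omega(x_n)\le\|x_n-p_n\|+\dist_\Omega(p_n)
\le\varphi(x_n)+\frac a{\gamma_r}\varphi(p_n)\le\kappa\,\varphi(x_n).
\end{equation}
By \eqref{twice}, $\varphi(x_n)\ge\|x_n-x^*\|/(2\kappa)$. Now \eqref{key} with $z=x^*$ yields
\[
\|x_{n+1}-x^*\|^2\le\Big(1-\frac{\alpha}{4\kappa^2}\Big)\|x_n-x^*\|^2 ,
\]
so we may take $q=\sqrt{1-\alpha/(4\kappa^2)}\in(0,1)$.
\end{proof}

\begin{remark}\label{credit}
The estimate leading to \eqref{sep} is the contraction inequality of L\'opez et al.\ \cite{Lopez}, reproved here. Passing from an inequality such as \eqref{sep} to a descent estimate is the extrapolation technique of Cegielski and Censor \cite{CC}. Descent terms given by the largest distance to the constraint sets occur for convex feasibility problems, for example in \cite[proof of Theorem 3.1]{BKRZ}. Identity \eqref{pyth} is the computation behind Opial's argument \cite{Opial}. The bound \eqref{twice} is well known for Fej\'er monotone sequences \cite[Theorem 2.16]{BB}. It is commonly stated for a strong limit, as in \cite[Theorem 2.13(v)]{BKRZ}, whereas we use it before strong convergence is known. The triangle inequality step in \eqref{error} is that of \cite{Dong}, applied at $P_Cx_n$ instead of $x_n-r_n$.
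\end{remark}

\begin{remark}\label{degenerate}
The derivation of \eqref{sep} does not involve $\lambda_n$. If $\nabla f(x_n)\ne0$, then $N_n>0$, so \eqref{sep} forces $r_n\ne0$. The only degenerate case is therefore $\nabla f(x_n)=0$, and then $Ax_n\in Q$ by \eqref{grad}.

The algorithm in \cite{Dong} stops in this case, although a solution need not have been reached. For example, take $A=I$ on $\mathbb R^2$, $C=\mathbb R\times\{0\}$, $Q=\{(t,t):t\in\mathbb R\}$ and $x_0=(1,1)$. Then $\nabla f(x_0)=0$, but neither $x_0$ nor $P_Cx_0$ lies in $\Omega=\{0\}$.

It suffices to put $x_{n+1}=P_Cx_n$ at such a step and to continue. Indeed, here $\varphi(x_n)=\dist_C(x_n)$, and (F1) gives
\[
\|P_Cx_n-z\|^2\le\|x_n-z\|^2-\dist_C^2(x_n)\qquad\text{for all } z\in\Omega,
\]
so \eqref{key} still holds. The proofs of Theorems \ref{weak} and \ref{linear} use no other property of the sequence. With this convention, both theorems hold for every starting point.
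\end{remark}

\section{Some concluding remarks}

Theorems \ref{weak} and \ref{linear} contain Theorems 3.1 and 3.2 of \cite{Dong}, with the same hypotheses and the full ranges $\rho\in(0,4)$ and $\sigma\in(0,1)$. Since Lemma \ref{descent} concerns a single step, the proofs also cover variable parameters $\rho_n\in(0,4)$ and $\sigma_n\in(0,1)$, provided that
\[
\alpha:=\inf_n\tfrac14\sigma_n(1-\sigma_n)\rho_n(4-\rho_n)>0.
\]

We have not tried to optimize $q$. The bound $\lambda_n\ge\sigma$ discards the gain from long steps, so our rate does not account for the acceleration observed numerically in \cite{Dong}. It would be interesting to find a rate that does.

\end{document}
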